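# Linking Intervention Effects to Polynomial-Time DNF Learning under Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

DNF formulas can be learned in polynomial time from random examples when the features are independent and their biases are slightly perturbed. For dependent features drawn from a Markov random field, the corresponding guarantee has been known only for functions of logarithmically many features. In this paper, we prove it for all polynomial-size DNF formulas, and hence for all polynomial-size decision trees. The field is unknown, has constant order and constant width, and is perturbed only in its external field. Its degree is unrestricted, and no mixing or correlation decay is assumed. The learner uses average intervention effects, which measure how a function responds when some features are overwritten. We show that these effects determine a DNF, that few of them are large, and that the perturbation lets a greedy search find the ones we need. With membership queries, the method runs in polynomial time without any perturbation.

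## 1 Introduction

Rule sets and decision trees are basic models in machine learning, and both can be written as formulas in disjunctive normal form (DNF). Whether DNF formulas can be learned efficiently has been a central question since Valiant [17]. From random examples, no polynomial-time algorithm is known even under the uniform distribution.

Smoothed analysis avoids the hardest instances. Kalai, Samorodnitsky and Teng [12] learn DNF formulas in polynomial time under a product distribution with randomly perturbed biases. Their proof uses the Fourier basis of that distribution, so it needs independent features.

Features are rarely independent, and Markov random fields (MRFs) are a standard model of their dependence. Chandrasekaran and Klivans [3] introduced MRFs with a smoothed external field and showed that $O(\log n)$-juntas are learnable under them in polynomial time. This left open decision trees and DNF formulas, a gap also recorded in [2, Section 3]. A DNF may depend on all $n$ features, so finding its relevant features does not suffice.

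We close this gap. Other recent work on learning under graphical models [2, 7] uses low-degree approximation, which needs mixing or local sampling properties and gives quasi-polynomial time. Our argument needs no approximation of the target by polynomials. It rests on the fact that overwriting the features of a term forces a DNF to be true, however the features depend on each other. Section 3.3 and Appendix C give a fuller comparison. Our contributions are as follows.

1. We learn DNF formulas in polynomial time from random examples under any smoothed MRF of constant order and width (Theorem 5). The number of labelled examples is logarithmic in $n$.

2. We learn DNF formulas in polynomial time with membership queries under every such MRF, without smoothing (Theorem 3). This extends Jackson's theorem [11] to these dependent distributions.

## 2 Preliminaries and problem definition

Instances are points $x\in\{-1,1\}^n$, with $n\ge2$. We write $\chi_A(x)=\prod_{i\in A}x_i$. The symbol $\hat g(A)$ always denotes the ordinary Fourier coefficient, so that $g=\sum_A\hat g(A)\chi_A$.

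An MRF of *order* $t$ is a distribution
$$D(x)\propto\exp\Big(\sum_{1\le|I|\le t}J_I\chi_I(x)\Big).$$
Its *width* is $\max_i\sum_{I\ni i}|J_I|$, and the coefficients $J_{\{i\}}$ form its *external field*. Ising models have order two. Expectations are over $x\sim D$ unless stated otherwise.

A *term* $\tau$ is a set of literals "$x_i=a_i$" on distinct features. We write $S(\tau)$ for its set of features and $\bar\tau$ for the term with every literal negated. The point $x^\tau$ is obtained from $x$ by overwriting the features in $S(\tau)$ so that $\tau$ holds. An $s$-term DNF $f:\{-1,1\}^n\to\{0,1\}$ is a disjunction of at most $s$ terms.

**Definition 1 (Average intervention effect).** For a real function $g$ and a term $\tau$, let
$$\Delta_\tau g(x)=\sum_{\rho\subseteq\tau}(-1)^{|\tau\setminus\rho|}g(x^\rho),\qquad e_g(\tau)=\mathbb E[\Delta_\tau g(x)].$$
We call $e_g(\tau)$ the *effect* of $\tau$ on $g$. In particular, $e_g(\emptyset)=\mathbb E g$.

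For one feature, $e_g(\{x_i=1\})-e_g(\{x_i=-1\})$ is the average model intervention effect of Cheng et al. [4]. Longer terms measure interactions. Two identities, verified in Appendix A, will be used throughout. First, effects add up to Friedman's partial dependence function [8]:
$$\mathbb E[g(x^\tau)]=\sum_{\rho\subseteq\tau}e_g(\rho).\tag{1}$$
Second, an effect can be estimated from random examples by reweighting:
$$e_g(\tau)=\mathbb E[g\psi_\tau],\qquad \psi_\tau(x)=\frac{D(x^{\bar\tau})}{D(x)}\prod_{i\in S(\tau)}a_ix_i.\tag{2}$$
The partition function cancels in this ratio.

In our problem, $D$ and an $s$-term DNF $f$ are unknown. The learner receives $s$, parameters $\varepsilon,\delta\in(0,1/2)$, and independent examples $(x,f(x))$ with $x\sim D$. With probability at least $1-\delta$, it must output an efficiently computable classifier whose error under $D$ is at most $\varepsilon$. We put $Q=s/(\varepsilon\delta)$ and count real arithmetic at unit cost.

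## 3 Linking intervention effects with learnability

This section states the results and the algorithm. The proofs are in Appendix B.

### 3.1 When the external field is not perturbed

**Assumption 1 (The bounded width assumption).** $D$ has order at most $t$ and width at most $\lambda$. The learner knows $t$ and $\lambda$.

This covers Ising models on bounded-degree graphs at every constant temperature, as well as dense models such as Curie–Weiss. We fix
$$w=\Big\lceil(1+e^{2\lambda})\ln\frac{8s}{\varepsilon}\Big\rceil,\qquad \gamma=\frac{\varepsilon}{24\,s\,2^w},\qquad K=(3e^{6\lambda})^w.$$
For constant $\lambda$, both $K$ and $1/\gamma$ are polynomial in $s/\varepsilon$. A term is *short* if it has at most $w$ literals. Let $\mathcal T$ consist of the empty term and all subsets of the short terms of $f$.

**Theorem 1 (Linking effects with prediction error).** Suppose Assumption 1 holds. If $h:\{-1,1\}^n\to[0,1]$ satisfies $|e_f(\tau)-e_h(\tau)|\le2\gamma$ for every $\tau\in\mathcal T$, then the classifier $\mathbf 1[h\ge1/2]$ has error at most $\varepsilon$.

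The learner does not know $\mathcal T$, and there are too many short terms to enumerate. However, a term whose effects on $f$ and $h$ are both below $\gamma$ in absolute value already meets the condition. It is therefore enough to find the large effects.

**Theorem 2 (Large effects are few and can be found by queries).** Suppose Assumption 1 holds. Let $g:\{-1,1\}^n\to[-1,1]$ and $\eta\in(0,1]$.

(a) At most $(4K/\eta)^{2t+4}$ short terms satisfy $|e_g(\tau)|\ge\eta$.

(b) Suppose we have query access to $g$, unlabelled examples from $D$, and coefficients $\tilde J$ of order $t$ with $\sum_I|J_I-\tilde J_I|\le\eta/(8K)$. Then, with probability at least $1-\delta'$, we can compute a list of short terms that contains all the terms in (a). The time is $(nK/\eta)^{O(t)}\log(2/\delta')$.

The functions $\psi_\tau$ are not orthogonal, so Parseval's identity does not apply to them directly. The proof writes $D$ as a mixture of uniform distributions on subcubes. A large effect produces a large ordinary Fourier coefficient on a noticeable fraction of these subcubes.

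The two theorems lead to the following algorithm. It has an accuracy parameter $\gamma_0\in(0,\gamma]$.

**Algorithm (Effect matching).**

1. From unlabelled examples, learn $\tilde J$ with $\sum_I|J_I-\tilde J_I|\le\gamma_0/(24K)$. Define $\tilde\psi_\tau$ by (2), using $\tilde J$. Draw one fresh labelled sample, and let $\tilde e_f(\tau)$ be the empirical mean of $f\tilde\psi_\tau$, computed when needed.

2. Build a list $L$ of short terms that contains every $\tau\in\mathcal T$ with $|e_f(\tau)|\ge\gamma$.

3. Start from $h=0$ and repeat the following.
   - Apply Theorem 2(b) to $h$ with $\eta=\gamma$, obtaining a list $L_h$.
   - For $\tau\in L\cup L_h$, let $\tilde e_h(\tau)$ be the mean of $h\tilde\psi_\tau$ on fresh unlabelled examples.
   - If every difference $\tilde e_f(\tau)-\tilde e_h(\tau)$ has absolute value at most $3\gamma/2$, output $\mathbf 1[h\ge1/2]$.
   - Otherwise take a violating $\tau$, let $\xi$ be the sign of its difference, and set
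$$h\leftarrow\operatorname{clip}_{[0,1]}\Big(h+\frac{\xi\gamma}{2K^2}\,\tilde\psi_\tau\Big).$$

Step 3 queries only $h$, which the learner has built itself. If $f$ can also be queried, Theorem 2(b) carries out Step 2.

**Theorem 3 (Learning DNF with membership queries).** Under Assumption 1, $s$-term DNF formulas are learnable from random examples and membership queries in time $n^{O(t)}Q^{C}$, where $C$ depends only on $t$ and $\lambda$.

### 3.2 When the external field is perturbed

Without queries, we would like to build $L$ by adding one literal at a time. In general this fails. For a parity under the uniform distribution, every nonempty term on a proper subset of the relevant features has effect zero. A perturbation of the external field removes such cancellations.

**Assumption 2 (The smoothed field assumption).** The target $f$ and base coefficients $J^0$ are fixed first. Then $J_{\{i\}}=J^0_{\{i\}}+\theta_i$ for every $i$, and $J_I=J_I^0$ for $|I|\ge2$. The $\theta_i$ are independent, lie in $[-1,1]$, and have densities bounded by $1/\sigma$, for a known $\sigma\in(0,1]$. Assumption 1 holds for every realisation of $\theta$.

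The perturbation is drawn once and is hidden from the learner. After a change of encoding, it includes the perturbation of [3], which multiplies the odds of each feature by an independent uniform factor near one.

**Theorem 4 (Large effects are inherited by subterms).** Suppose Assumption 2 holds. There is an explicit $\gamma_0\in[Q^{-C},\gamma]$, with $C$ depending only on $t,\lambda,\sigma$, such that the following holds with probability at least $1-\delta/4$ over $\theta$. For all $\rho\subseteq\tau\in\mathcal T$,
$$|e_f(\tau)|\ge\gamma\quad\Longrightarrow\quad|e_f(\rho)|\ge\gamma_0.$$

We can now carry out Step 2 greedily. Put $L_0=\{\emptyset\}$. For $j=1,\dots,w$, extend every member of $L_{j-1}$ by one literal in all possible ways. Let $L_j$ contain the extensions $\tau$ with $|\tilde e_f(\tau)|\ge3\gamma_0/4$. Finally, put $L=\bigcup_jL_j$. Theorem 4 shows that the search reaches every required term, and Theorem 2(a) keeps the lists small.

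**Theorem 5 (Learning DNF from random examples).** Under Assumption 2, effect matching outputs a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. The probability is over the perturbation, the examples and the learner's coins. The algorithm runs in time
$$n^{O(t)}\Big(\frac{s}{\varepsilon\delta}\Big)^{C},$$
where $C$ depends only on $t,\lambda,\sigma$. It reads the labels of at most $Q^C\log n$ examples.

A decision tree with $s$ leaves is an $s$-term DNF, and a $k$-junta is a $2^k$-term DNF. The theorem therefore covers both classes. Negating the labels gives the same result for CNF formulas.

### 3.3 Summarising theoretical results and discussions

Table 1 lists polynomial-time guarantees for polynomial-size targets, with the parameters of the distribution held constant.

*Table 1: Classes learnable in polynomial time.*

| Distribution | Random examples, with smoothing | Membership queries, without smoothing |
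|---|---|---|
| Bounded product distributions | DNF [12] | DNF [11] |
| Dependent features, earlier work | $O(\log n)$-juntas under sparse MRFs [3] | Log-depth trees under locally smooth distributions [1]; DNF under restricted tree networks [10] |
| All MRFs of constant order and width | **DNF (Theorem 5)** | **DNF (Theorem 3)** |

For DNF in the setting of the last row, the best published bound we know is $n^{O(\log(s/\varepsilon))}$. It follows by enumerating short terms as in [18].

Removing the perturbation from Theorem 5 would solve DNF learning under the uniform distribution, which remains open. Our results also have three limitations.

- The exponent is large. The proof gives $O(t^2(1+\lambda)e^{2\lambda}\log(2/\sigma))$ for the power of $Q$, and for juntas the bounds of [3] are sharper.
- The output classifier is not itself a DNF.
- Theorem 1 uses the fact that $f=1$ wherever a term holds. We therefore do not extend the agnostic decision tree result of [12].

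## 4 Conclusion

We have shown that DNF formulas and decision trees are learnable in polynomial time under smoothed Markov random fields of constant order and width, at any degree and without a mixing assumption. Average intervention effects take over the role that Fourier coefficients play for independent features. Agnostic learning under the same distributions is a natural next question.

## Appendix A Background

We use two published algorithms.

**Fact 1 (Learning the field [14]).** Under Assumption 1, one can compute from unlabelled examples coefficients $\tilde J$ of order $t$ such that $\sum_I|J_I-\tilde J_I|\le\zeta$ with probability at least $1-\delta$. The time and sample size are at most $c(t,\lambda)\,(n^t/\zeta)^{O(1)}\log(1/\delta)$.

Up to polynomial factors, this is the same as learning an order-$t$ MRF whose probabilities are pointwise within a factor $1\pm\zeta'$ of $D$. Indeed, $J_I$ is a Fourier coefficient of $\ln D$, so such an MRF has every coefficient within $O(\zeta')$ of the true one.

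**Fact 2 (Finding large Fourier coefficients [9, 15]).** Given query access to $u:\{-1,1\}^m\to[-1,1]$ and $\nu>0$, one can compute in time $\operatorname{poly}(m,1/\nu)$ a list that, with probability at least $1/2$, contains every $B$ with $|\hat u(B)|\ge\nu$.

**Identities (1) and (2).** For a literal $\ell$, let $O_\ell g(x)=g(x^{\{\ell\}})$. These operators commute on distinct features, and $\Delta_\tau=\prod_{\ell\in\tau}(O_\ell-\mathrm{Id})$. Expanding $\prod_{\ell\in\tau}(\mathrm{Id}+(O_\ell-\mathrm{Id}))$ gives (1). The product form also gives
$$e_f(\tau)=e_{\Delta_\rho f}(\tau\setminus\rho)\qquad\text{for }\rho\subseteq\tau.\tag{3}$$

If $x$ satisfies a literal of $\tau$, the summands of $\Delta_\tau g(x)$ cancel in pairs. Hence
$$e_g(\tau)=\sum_{x\text{ satisfies }\bar\tau}D(x)\sum_{\rho\subseteq\tau}(-1)^{|\tau\setminus\rho|}g(x^\rho).$$
Every point $y$ occurs exactly once as $x^\rho$ in this sum. It has $x=y^{\bar\tau}$ and sign $\prod_{i\in S(\tau)}a_iy_i$. This proves (2).

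**The weights.** For $S=S(\tau)$, put $U_S=\sum_{I\cap S\ne\emptyset}J_I\chi_I$. Then
$$\psi_\tau(x)=\pm\chi_S(x)\exp\big(U_S(x^{\bar\tau})-U_S(x)\big),\tag{4}$$
with a sign that depends only on $\tau$. Since $\sum_{I\cap S\ne\emptyset}|J_I|\le\lambda|S|$, every short term has $|\psi_\tau|\le e^{2\lambda w}$.

**A weighted norm.** Define
$$\|u\|=\sum_A|\hat u(A)|\,2^{|A|/t}.$$
Since $|A\triangle B|\le|A|+|B|$, we have $\|uv\|\le\|u\|\|v\|$, and hence $\|e^u\|\le e^{\|u\|}$. Substituting constants $\pm1$ for some variables does not increase the norm. Every set in the sum defining $U_S$ has at most $t$ elements, so $\|U_S\|\le2\lambda|S|$.

For a threshold $\eta\in(0,1]$, we will use
$$\nu=\frac{\eta}{4K},\qquad k=\lceil t\log_2(1/\nu)\rceil.\tag{5}$$
If numbers $c_A\ge0$ satisfy $\sum_Ac_A2^{|A|/t}\le K$, then
$$\sum_Ac_A\le K,\qquad\sum_{|A|>k}c_A\le K\nu.\tag{6}$$

## Appendix B Proofs

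### B.1 Proof of Theorem 1

Given all other features, each value of $x_i$ has probability at least $\beta=1/(1+e^{2\lambda})$. By averaging, the same holds given any subset of the other features. A term that is not short is therefore satisfied with probability at most $(1-\beta)^w\le\varepsilon/(8s)$.

Let $\tau$ be a short term of $f$. For every $x$,
$$\mathbf 1[x\text{ satisfies }\tau]\,(1-h(x))\le1-h(x^\tau)=(f-h)(x^\tau).$$
If $x$ satisfies $\tau$, the inequality holds because $x^\tau=x$. Otherwise it holds because $h\le1$. The equality uses $f(x^\tau)=1$. By (1), the right side has expectation
$$\sum_{\rho\subseteq\tau}\big(e_f(\rho)-e_h(\rho)\big)\le2^{w+1}\gamma.$$
Summing over all terms of $f$ gives
$$\mathbb E[f(1-h)]\le s2^{w+1}\gamma+\varepsilon/8.$$

Since $f$ is $\{0,1\}$-valued, $|f-h|=(h-f)+2f(1-h)$. The condition at the empty term gives $\mathbb E[h-f]\le2\gamma$. Thus
$$\mathbb E|f-h|\le2\gamma+4s2^w\gamma+\varepsilon/4\le6s2^w\gamma+\varepsilon/4=\varepsilon/2.$$
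Wherever $\mathbf 1[h\ge1/2]$ differs from $f$, we have $|f-h|\ge1/2$. Its error is therefore at most $\varepsilon$. ∎

### B.2 Proof of Theorem 2

Take $\nu$ and $k$ from (5).

*A random subcube.* We use the auxiliary variable construction of Edwards and Sokal [5]. Put $\phi_I(x)=|J_I|+J_I\chi_I(x)\ge0$, so that $D(x)\propto\prod_Ie^{\phi_I(x)}$. Draw $x\sim D$. Then mark each $I$ independently with probability $1-e^{-\phi_I(x)}$.

Let $\mathcal M$ be the family of marked sets, and let $F$ be the set of features that lie in no marked set. The joint probability of $(x,\mathcal M)$ is proportional to
$$\prod_{I\in\mathcal M}\big(e^{\phi_I(x)}-1\big).$$
For fixed $\mathcal M$, this does not depend on $x_F$. Hence, given $R=(\mathcal M,x_{[n]\setminus F})$, the vector $x_F$ is uniform. Let $g_R$ be $g$ as a function of $x_F$, with the other features fixed by $R$.

Say that $R$ *exposes* $\tau$ if there is a set $B$ with
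$$S(\tau)\subseteq B\subseteq F,\qquad|B|\le w+k,\qquad|\hat g_R(B)|\ge\nu.$$

*Large effects are often exposed.* Let $\tau$ be short, with $|e_g(\tau)|\ge\eta$. Write $S=S(\tau)$ and $b=\sum_{I\cap S\ne\emptyset}|J_I|\le\lambda w$. The event $S\subseteq F$ means that no set meeting $S$ is marked, so
$$\Pr[S\subseteq F\mid x]=\exp(-b-U_S(x)).$$
Put $W(x)=\exp(b+U_S(x^{\bar\tau}))$. This function does not depend on $x_S$, and $\|W\|\le e^{3\lambda w}\le K$. By (2) and (4),
$$e_g(\tau)=\pm\,\mathbb E_{x,\mathcal M}\big[\mathbf 1[S\subseteq F]\;g(x)\chi_S(x)W(x)\big].$$
Expand $W$ in its Fourier series, which involves only sets disjoint from $S$, and condition on $R$. Since $x_F$ is then uniform,
$$|e_g(\tau)|\le\mathbb E_R\Big[\mathbf 1[S\subseteq F]\sum_{A\cap S=\emptyset}|\hat W(A)|\,\big|\hat g_R\big(S\cup(A\cap F)\big)\big|\Big].$$

We apply (6) with $c_A=|\hat W(A)|$. The quantity in brackets is always at most $K$. If $R$ does not expose $\tau$, the sets with $|A|\le k$ contribute at most $K\nu$, and so do the sets with $|A|>k$. Therefore
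$$4K\nu=\eta\le2K\nu+K\Pr[R\text{ exposes }\tau],$$
which gives
$$\Pr[R\text{ exposes }\tau]\ge2\nu.\tag{7}$$

*Part (a).* By Parseval's identity, $g_R$ has at most $\nu^{-2}$ coefficients of absolute value at least $\nu$. A set $B$ contains the features of exactly $3^{|B|}$ terms. Since $1/\nu\ge4K\ge3^{w+1}$,
$$3^{w+k}\le3^{w+1}\nu^{-2t}\le\nu^{-2t-1}.$$
Each $R$ thus exposes at most $\nu^{-2t-3}$ terms. Summing (7) over the short terms with $|e_g(\tau)|\ge\eta$ shows that there are at most $\nu^{-2t-4}$ of them.

*Part (b).* In one trial, draw a fresh $x\sim D$ and generate the marks using $\tilde J$. Apply Fact 2 to $g_R$ with threshold $\nu$. For each returned $B$ with $|B|\le w+k$, list all short terms whose features lie in $B$.

Using $\tilde J$ changes the marking probability of $I$ by at most $2|J_I-\tilde J_I|$. The law of $R$ therefore changes by at most $\eta/(4K)=\nu$ in total variation. By (7) and Fact 2, one trial lists any given required term with probability at least $\nu/2$. By part (a) and a union bound,
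$$\big\lceil(2/\nu)\ln(\nu^{-2t-4}/\delta')\big\rceil$$
independent trials list all of them with probability at least $1-\delta'$. Each trial takes time $(n/\nu)^{O(t)}$. ∎

### B.3 Analysis of the algorithm and proof of Theorem 3

**Lemma 1.** Suppose Assumption 1 holds and $\gamma_0\in(0,\gamma]$.

(a) With probability at least $1-\delta/2$, Step 1 attains its stated accuracy for $\tilde J$, and $|\tilde e_f(\tau)-e_f(\tau)|\le\gamma_0/4$ for all short $\tau$. It uses $O\big(K^2\gamma_0^{-2}(w\log n+\log(1/\delta))\big)$ labelled examples.

(b) Suppose the event in (a) holds and $L$ meets the requirement of Step 2. Then, with probability at least $1-\delta/4$, Step 3 outputs a classifier of error at most $\varepsilon$ after at most $2K^2/\gamma^2$ updates.

*Proof.* (a) Apply Fact 1 with $\zeta=\gamma_0/(24K)$ and failure probability $\delta/4$. Replacing $J$ by $\tilde J$ changes the exponent in (4) by at most $2\zeta$. Hence, for every short $\tau$, pointwise,
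$$|\tilde\psi_\tau-\psi_\tau|\le e^{2\lambda w}(e^{2\zeta}-1)\le\gamma_0/8,\qquad|\tilde\psi_\tau|\le K.\tag{8}$$
There are at most $(2n+1)^w$ short terms. By Hoeffding's inequality and a union bound, the stated sample estimates every $\mathbb E[f\tilde\psi_\tau]$ within $\gamma_0/8$, except with probability $\delta/4$. Together with (2) and (8), this proves (a).

(b) Theorem 2(b) applies because $\zeta\le\gamma/(8K)$. Each round uses fresh randomness. We choose the sample sizes so that, except with total probability $\delta/4$, the following hold in each of the first $\lfloor2K^2/\gamma^2\rfloor+1$ rounds:

- $L_h$ contains every short $\tau$ with $|e_h(\tau)|\ge\gamma$;
- $|\tilde e_h(\tau)-e_h(\tau)|\le\gamma/4$ for every short $\tau$.

The second property follows as in (a). Each estimated difference is then within $\gamma/2$ of $e_f(\tau)-e_h(\tau)$.

Suppose an update is made. Then $\xi\,\mathbb E[(f-h)\psi_\tau]\ge\gamma$, and (8) gives $\xi\,\mathbb E[(f-h)\tilde\psi_\tau]\ge3\gamma/4$. Clipping to $[0,1]$ cannot increase the distance to $f$. The new hypothesis $h'$ therefore satisfies
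$$\mathbb E(f-h')^2\le\mathbb E(f-h)^2-\frac{3\gamma^2}{4K^2}+\frac{\gamma^2}{4K^2}=\mathbb E(f-h)^2-\frac{\gamma^2}{2K^2}.$$
The squared error starts at no more than one, which bounds the number of updates.

At termination, consider $\tau\in\mathcal T$. If $\tau\in L\cup L_h$, the stopping rule gives $|e_f(\tau)-e_h(\tau)|\le2\gamma$. Otherwise both effects are below $\gamma$ in absolute value, and the same bound holds. Theorem 1 now applies. ∎

The hypothesis is stored as its sequence of updates and is evaluated by replaying them. One evaluation takes time $n^{O(t)}K^2/\gamma^2$. For fixed $t$ and $\lambda$, Steps 1 and 3 therefore take time
$$(1+|L|)\,(nK/\gamma_0)^{O(t)}\operatorname{polylog}(1/\delta).\tag{9}$$
We stop any run that exceeds its time bound. This happens only on the failure events already counted.

**Proof of Theorem 3.** Take $\gamma_0=\gamma$. In Step 2, apply Theorem 2(b) to $f$ with $\eta=\gamma$ and failure probability $\delta/4$. By Lemma 1, the total failure probability is at most $\delta$. The time bound follows from Theorem 2(b) and (9), since $K$ and $1/\gamma$ are polynomial in $Q$. ∎

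### B.4 Proof of Theorem 4

Here $\Pr_\theta$ and $\mathbb E_\theta$ refer to the perturbation. The symbol $\mathbb E$ still refers to $x\sim D$, so $\mathbb Eg$ is a function of $\theta$.

We first compare the mean of a function with one of its correlations. This is a form of the anti-concentration of multilinear polynomials used in [13, 3].

**Lemma 2.** Suppose Assumption 2 holds. Let $g$ be a real function that does not depend on $\theta$. For every set $A$ and every $\kappa\in(0,1)$,
$$\Pr_\theta\big[\,|\mathbb Eg|<\kappa\,|\mathbb E[g\chi_A]|\,\big]\le(21/\sqrt\sigma)^{|A|}\sqrt\kappa.$$

*Proof.* Let $u\in[-1,1]$ have density at most $1/\sigma$, and let $c$ be real. The variable $e^{2u}$ has density at most $e^2/(2\sigma)$. Thus, for $r>0$,
$$\Pr\big[|e^u+ce^{-u}|\le r\big]\le\Pr\big[|e^{2u}+c|\le er\big]\le e^3r/\sigma.$$
Integrating this bound gives
$$\mathbb E_u|e^u+ce^{-u}|^{-1/2}\le\int_0^\infty\min\Big(1,\frac{e^3}{\sigma z^2}\Big)dz=\frac{2e^{3/2}}{\sqrt\sigma}.\tag{10}$$

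Relabel the features so that $A=\{1,\dots,m\}$, and condition on the $\theta_i$ with $i\notin A$. Let $Z$ be the partition function. Summing out the features outside $A$ gives numbers $G(y)$, for $y\in\{-1,1\}^m$, that do not depend on $\theta_A$ and satisfy
$$Z\,\mathbb Eg=\sum_yG(y)e^{\theta_A\cdot y},\qquad Z\,\mathbb E[g\chi_A]=\sum_yG(y)\chi_A(y)e^{\theta_A\cdot y}.$$
Let $y^*$ maximise $|G|$. If $G(y^*)=0$, the event in the lemma is empty. Otherwise define, for $0\le j\le m$,
$$H_j=\sum_{y:\ y_i=y_i^*\text{ for all }i>j}G(y)\exp\Big(\sum_{i\le j}\theta_iy_i\Big).$$
Then $H_0=G(y^*)$ and $H_m=Z\,\mathbb Eg$. Also, $|Z\,\mathbb E[g\chi_A]|\le(2e)^m|H_0|$.

When $H_{j-1}\ne0$, splitting the sum according to $y_j$ gives
$$H_j=H_{j-1}\big(e^{u}+ce^{-u}\big),$$
where $u=y_j^*\theta_j$ and $c$ depends only on $\theta_1,\dots,\theta_{j-1}$. By induction, every $H_j$ is nonzero almost surely. Applying (10) to $\theta_m,\dots,\theta_1$ in turn yields
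$$\mathbb E_{\theta_A}|H_0/H_m|^{1/2}\le(2e^{3/2}/\sqrt\sigma)^m.$$
The event in the lemma implies $|H_0/H_m|>1/(\kappa(2e)^m)$. By Markov's inequality, its probability is at most $(2\sqrt2\,e^2/\sqrt\sigma)^m\sqrt\kappa$. Finally, $2\sqrt2\,e^2<21$. ∎

An effect is a combination of many correlations. When the graph is dense, there are too many for a union bound. We instead average over them, with weights that do not depend on $\theta$.

**Lemma 3.** Suppose Assumption 2 holds. Fix $g:\{-1,1\}^n\to[-1,1]$ and a short term $\tau$, neither depending on $\theta$. For $\eta\in(0,1]$ and $\kappa\in(0,1)$, with $\nu$ and $k$ as in (5),
$$\Pr_\theta\big[\,|e_g(\tau)|\ge\eta\ \text{ and }\ |\mathbb Eg|<\kappa\nu\,\big]\le\frac{(21/\sqrt\sigma)^k\sqrt\kappa}{2\nu}.$$

*Proof.* Let $S=S(\tau)$, and let $U'_S$ be the part of $U_S$ with $|I|\ge2$. By (4), $\psi_\tau=vV$, where
$$v(x)=\pm\chi_S(x)\exp\Big(-\sum_{i\in S}J_{\{i\}}(a_i+x_i)\Big),\qquad V(x)=\exp\big(U'_S(x^{\bar\tau})-U'_S(x)\big).$$
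The function $v$ depends only on $x_S$ and satisfies $|v|\le e^{2\lambda w}$ for every $\theta$. The function $V$ does not depend on $\theta$, and $\|V\|\le e^{4\lambda w}$. Define
$$c_A=e^{2\lambda w}\sum_{B\subseteq S}|\hat V(A\triangle B)|.$$
These numbers do not depend on $\theta$, and $|\hat\psi_\tau(A)|\le c_A$ for every $\theta$. Moreover,
$$\sum_Ac_A2^{|A|/t}\le e^{2\lambda w}(1+2^{1/t})^w\|V\|\le K,$$
so (6) applies.

Call $A$ *bad* if $|A|\le k$ and $|\mathbb Eg|<\kappa|\mathbb E[g\chi_A]|$. By Lemma 2 and (6),
$$\mathbb E_\theta\sum_{A\text{ bad}}c_A\le K(21/\sqrt\sigma)^k\sqrt\kappa.\tag{11}$$

Now suppose the event in the lemma occurs. By (2),
$$4K\nu\le|e_g(\tau)|\le\sum_Ac_A|\mathbb E[g\chi_A]|.$$
The sets with $|A|>k$ contribute at most $K\nu$. The sets with $|\mathbb E[g\chi_A]|\le\nu$ also contribute at most $K\nu$. Every remaining set is bad, because $|\mathbb Eg|<\kappa\nu$. Since $|g|\le1$, it follows that $\sum_{A\text{ bad}}c_A\ge2K\nu$. Markov's inequality and (11) give the claim. ∎

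**Proof of Theorem 4.** Put $\eta=2^{-w}\gamma$, and take $\nu$ and $k$ from (5). Define
$$\kappa=\Big(\frac{\delta\nu}{2s3^w}\Big)^2\Big(\frac{\sigma}{441}\Big)^k,\qquad\gamma_0=\kappa\nu.$$
Then $\gamma_0\le\gamma$. For fixed $t$ and $\lambda$, each of $w$, $k$ and $\log(1/\nu)$ is $O(\log Q)$. Hence $\gamma_0\ge Q^{-C}$ for some $C=C(t,\lambda,\sigma)$.

Fix $\rho\subseteq\tau\in\mathcal T$ and let $g=2^{-w}\Delta_\rho f$. This function is bounded by one. It does not depend on $\theta$, because $\Delta_\rho$ is defined without reference to $D$. By (3),
$$\mathbb Eg=2^{-w}e_f(\rho),\qquad e_g(\tau\setminus\rho)=2^{-w}e_f(\tau).$$
If $|e_f(\tau)|\ge\gamma$ and $|e_f(\rho)|<\gamma_0$, then the event of Lemma 3 occurs for $g$ and $\tau\setminus\rho$. By the choice of $\kappa$, it has probability at most $\delta/(4s3^w)$. There are at most $s3^w$ pairs $\rho\subseteq\tau\in\mathcal T$, and they are fixed before $\theta$ is drawn. A union bound completes the proof. ∎

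### B.5 Proof of Theorem 5

Run the algorithm with $\gamma_0$ from Theorem 4 and with the greedy version of Step 2. With probability at least $1-3\delta/4$, the conclusions of Theorem 4 and Lemma 1(a) both hold. Assume that they do.

Let $\tau\in\mathcal T$ have $|e_f(\tau)|\ge\gamma$. Every $\rho\subseteq\tau$ has $|e_f(\rho)|\ge\gamma_0$, and hence $|\tilde e_f(\rho)|\ge3\gamma_0/4$. By induction on $|\rho|$, every such $\rho$ belongs to $L_{|\rho|}$. In particular $\tau\in L$, so $L$ meets the requirement of Step 2.

Every nonempty member of $L$ has an effect of absolute value at least $\gamma_0/2$. Theorem 2(a) gives
$$|L|\le1+(8K/\gamma_0)^{2t+4}.$$
The search examines at most $2n|L|$ extensions.

By Lemma 1(b), Step 3 succeeds except with a further probability $\delta/4$. Both $K$ and $1/\gamma_0$ are polynomial in $Q$, so (9) gives the running time. Labels are read only for the sample of Step 1, whose size is at most $Q^C\log n$ by Lemma 1(a). ∎

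## Appendix C Related Work

### C.1 Learning with independent features

Kushilevitz and Mansour [15] and Jackson [11] learn decision trees and DNF formulas with membership queries. Kalai and Teng [13] and Kalai, Samorodnitsky and Teng [12] replace the queries by smoothing, and grow large Fourier coefficients one feature at a time. Our greedy search follows theirs.

Feldman [6] shows that a bounded function which matches the low-degree Fourier coefficients of a DNF approximates it. He constructs such a function by clipped updates, a method that also appears in [16]. Theorem 1 and Step 3 follow this plan. The new step is to bound the error on a term by the error after overwriting that term, which needs no independence.

### C.2 Learning with dependent features

The closest work is that of Chandrasekaran and Klivans [3]. The smoothed MRF model is theirs, as is the plan of learning the field before using the labels. Their algorithm tests single features for relevance. To learn a DNF, we also have to count and locate interactions of logarithmic order, which Theorems 2 and 4 do.

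Awasthi, Feldman and Kanade [1] use discrete derivatives and local membership queries to learn log-depth decision trees under locally smooth distributions. Heidari and Khardon [10] build Fourier bases for Bayesian networks and learn DNF with membership queries under difference-bounded tree networks. The results of [2, 7] apply to the larger class of constant-depth circuits, in quasi-polynomial time and under additional conditions on the field.
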